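# Nearly Optimal Bounds on the Negation Complexity of Pseudorandom Generators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under standard assumptions, monotone circuits can compute one-way functions and functions that are hard to learn, but they cannot compute a pseudorandom generator. Guo, Malkin, Oliveira, and Rosen (*TCC'15*) asked whether a single NOT gate is enough. For generators with an $n$-bit seed, the known lower bound on the number of NOT gates was one, and the known upper bound from one-way functions was $O(\log n)$.

We prove that no constant number of NOT gates suffices for a generator of linear stretch, such as a length-doubling generator. For polynomial stretch we determine the number almost exactly. Distinguishing advantage $2^{-\lambda}$ requires $\log\lambda-\log\log n-O(1)$ negations, for $\lambda$ up to a fixed power of $n$, while every generator can be simulated to within $2^{-\lambda}$ using $\log\lambda+O(1)$ negations. In particular, any one-way function yields a generator with $\log\log n+\omega(1)$ negations. The lower bounds are unconditional and hold for circuits of any size. They rest on the Borsuk–Ulam theorem and on a junta theorem for functions defined on an upward-closed subset of the cube.

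## 1 Introduction

Monotone functions have a great deal of structure, while the output of a pseudorandom generator should appear to have none. This paper measures, in NOT gates, how far from monotone a generator must be.

### 1.1 Background and motivation

**Monotone circuits can be hard** Every monotone function can be weakly learned under the uniform distribution [5]. Dachman-Soled, Lee, Malkin, Servedio, Wan, and Wee [8] showed that little more is possible for polynomial-size monotone circuits if one-way functions exist. They placed a pseudorandom function on the middle slice of the cube, where negations can be simulated by monotone gates [3], and amplified its hardness with a monotone combining function [22]. Goldreich and Izsak [13] then asked which cryptographic primitives can themselves be monotone. They showed that one-way functions can, and that pseudorandom generators cannot.

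**Negations as a resource** By theorems of Markov [20] and Fischer [10], any circuit on $n$ inputs can be rewritten with $\lceil\log(n+1)\rceil$ NOT gates at polynomial cost. Circuits with fewer negations have been studied in learning [4], property testing [6], and circuit complexity (see [19] for recent work). Guo, Malkin, Oliveira, and Rosen [15] began their study in cryptography, and proved that pseudorandom *functions* need $\log n-O(1)$ negations. Chen, Guo, Li, Lin, and Sun [7] gave subexponential attacks on weak pseudorandom functions with few negations.

**How many negations does a generator need?** The lower bound for pseudorandom functions queries the function along an increasing chain. An attacker of a generator sees one output on an unknown input, so that method is unavailable. Guo et al. asked whether a generator can have a single NOT gate, and the question is repeated in [6]. Negations are counted here over the whole multi-output circuit; each output bit on its own may need only a constant number [2]. As far as we know, the bound of [13] had not been improved for circuits whose negations may appear anywhere, even at large stretch.

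On the other side, running a generator on a short prefix of the seed gives $\varepsilon\log n$ negations, for any fixed $\varepsilon>0$. Going lower in this way requires stronger hardness assumptions.

### 1.2 Our results and techniques: security is paid for in negations

Our first result answers the question of [15] for every generator of linear stretch.

**Theorem 1.1.** *Fix $t\ge0$ and $\gamma>0$, and let $n$ be sufficiently large. If $G:\{0,1\}^n\to\{0,1\}^m$ is computed with $t$ NOT gates and $m\ge(1+\gamma)n$, then some parity of between one and four output bits has bias greater than $1/m$. Hence no pseudorandom generator of linear stretch has $O(1)$ negations.*

Our second result says that, at polynomial stretch, $t$ negations provide only $O(2^t\log n)$ bits of security.

**Theorem 1.2.** *Fix $0<\gamma\le12$, and let $m\ge n^{1+\gamma}$ and $1\le\lambda\le n^{\gamma/12}$. Suppose that no test of size $O(m)$ distinguishes the output of $G:\{0,1\}^n\to\{0,1\}^m$ from uniform with advantage greater than $2^{-\lambda}$. Then every circuit for $G$ has at least $\log\lambda-\log\log n-O_\gamma(1)$ NOT gates.*

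This is tight up to the $\log\log n$ term. Theorem 4.1 shows that every efficiently samplable distribution can be sampled to within $2^{-\lambda}$ with $\log\lambda+O(1)$ negations. It also improves the known upper bound from one-way functions exponentially.

**Theorem 1.3** (informal statement)**.** *If one-way functions exist, then there are pseudorandom generators of any polynomial stretch with $\log\log n+\omega(1)$ NOT gates.*

Assuming subexponentially hard one-way functions, the number of negations needed at polynomial stretch is therefore:

- $\Theta(\log\log n)$ for advantage $2^{-\log^c n}$, for every fixed $c>1$;
- $(\alpha+o(1))\log n$ for advantage $2^{-n^\alpha}$, for every sufficiently small fixed $\alpha>0$.

Figure 1 collects the bounds. Our lower bounds do not cover output length $n+o(n)$, where the single-negation question remains open.

| Output length | Advantage | Assumption | NOT gates | Ref. |
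|---|---|---|---|---|
| $n+1$ | negligible | none | $\ge1$ | [13] |
| $(1+\gamma)n$ | negligible | none | $\omega(1)$ | Thm. 1.1 |
| $n^{1+\gamma}$ | negligible | none | $\ge\log\log\log n-O(1)$ | Thm. 3.3 |
| $n^{1+\gamma}$ | $2^{-\lambda}$ | none | $\ge\log\lambda-\log\log n-O(1)$ | Thm. 1.2 |
| poly$(n)$ | negligible | OWF | $\le\varepsilon\log n$ | [10, 17] |
| poly$(n)$ | negligible | OWF | $\le\log\log n+\omega(1)$ | Cor. 4.3 |
| poly$(n)$ | $2^{-\lambda}$ | subexponential OWF | $\le\log\lambda+O(1)$ | Cor. 4.3 |

Figure 1: Negations in a generator with an $n$-bit seed. OWF stands for one-way functions, and $\lambda$ is at most a small power of $n$.

**Proof techniques** A circuit with $t$ negations divides the cube into $2^t$ layers, on each of which it is monotone.

For Theorem 1.2 we map a sphere into the space of increasing chains of the cube, so that antipodal points give nearly independent seeds. With few layers, the outputs along a chain span a space of small dimension. The Borsuk–Ulam theorem then forces two nearly independent seeds to have similar outputs. The parametrization of the sphere comes from necklace splitting [1], and the argument is in the spirit of Gromov's waist inequality [14].

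For Theorem 1.1 we start from the idea in [13] that two monotone outputs sharing an influential variable are correlated. Our outputs are monotone only within a layer, where the measure is not a product measure. We prove that on the highest non-negligible layer most outputs are nevertheless close to monotone juntas.

For Theorem 1.3 we use the slices and recursive majority of [8, 22]. In place of a single hard bit, we carry an entire seed and its complement up the majority tree.

### 1.3 Preliminaries

Logarithms are base 2. We order strings coordinatewise, and write $|x|$ for Hamming weight and $\mathrm{dist}$ for Hamming distance. Expectations are over the uniform distribution unless stated otherwise. Circuits have AND, OR, and NOT gates and constants.

**Generators** The *advantage* of a test $A$ against $G:\{0,1\}^n\to\{0,1\}^m$ is $|\Pr_x[A(G(x))=1]-\Pr_y[A(y)=1]|$. A *pseudorandom generator* is a polynomial-time computable family with $m>n$ against which all polynomial-size tests have negligible advantage. We write $\chi_i=2G_i-1$ and $\chi_P=\prod_{i\in P}\chi_i$. The *bias* of the parity $P$ is $|\mathrm E[\chi_P]|$.

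**Layers** Call $G$ *$K$-layered* if there is a monotone $\rho:\{0,1\}^n\to\{0,\dots,K-1\}$ such that $x\le y$ and $\rho(x)=\rho(y)$ imply $G(x)\le G(y)$. The set $\rho^{-1}(j)$ is *layer $j$*. The following standard fact, which goes back to [20], is the only property of circuits that our lower bounds use.

**Proposition 1.4.** *A function computed with $t$ NOT gates is $2^t$-layered.*

*Proof.* Let $h_1,\dots,h_t$ be the functions entering the NOT gates, in topological order, and put $\rho=\sum_i2^{t-i}h_i$. Let $x\le y$. If $h_1,\dots,h_{i-1}$ agree on $x$ and $y$, then $h_i(x)\le h_i(y)$. Hence $\rho(x)\le\rho(y)$. If all the $h_i$ agree, then $G(x)\le G(y)$. □

## 2 A lower bound via the Borsuk–Ulam theorem

Put $\Delta=\sqrt{m\lambda}$. The *distance test* with center $c\in\{0,1\}^m$ accepts $y$ if $|\mathrm{dist}(y,c)-m/2|>\Delta$. It has a circuit of size $O(m)$. Theorem 1.2 follows from Proposition 1.4 and the next theorem, applied with $\lfloor\lambda\rfloor$.

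**Theorem 2.1.** *Let $n\ge2$ and $1\le\lambda\le n$ be integers, and let $m\ge\lambda^{12}n$. If $G:\{0,1\}^n\to\{0,1\}^m$ is $K$-layered and every distance test has advantage at most $2^{-\lambda}$, then*
$$K>\frac1{40}\left\lfloor\frac{\lambda}{20\log n}\right\rfloor\min\left\{1,\frac{\log(m/n)}{\log n}\right\}.$$

We use the Borsuk–Ulam theorem in its usual form: a continuous map from the $d$-dimensional sphere to $\mathbb R^d$ takes the same value at some pair of antipodal points [21].

Let $d=\lfloor\lambda/(20\log n)\rfloor$ and $R=m/n$. Throughout this section we suppose, for a contradiction, that
$$K\le d/40\qquad\text{and}\qquad K\log n\le(d/40)\log R.\tag{2.1}$$
In particular $d\ge40$.

**Organization** Section 2.1 associates a chain of seeds with each point of the sphere. Section 2.2 selects a few output bits that rarely change within a layer. Section 2.3 derives the contradiction.

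### 2.1 A sphere of chains

Let $b=\lceil d\sqrt n\rceil$, and take the sphere to be
$$\mathbb S=\Big\{\xi\in\mathbb R^{d+1}:\sum_l|\xi_l|=b\Big\}.$$
A point $\xi$ cuts $[0,b]$ into consecutive pieces of lengths $|\xi_0|,\dots,|\xi_d|$. Consider the function equal to $\mathrm{sgn}(\xi_l)$ on piece $l$. For $\beta\in[b]$, let $s_\beta(\xi)$ be its integral over the *block* $[\beta-1,\beta]$. Each $s_\beta$ is continuous and odd, and $s_\beta(\xi)=\pm1$ unless a cut lies in the interior of block $\beta$.

For $\theta\in[0,1)$ define $\sigma(\xi,\theta)\in\{-1,0,1\}^b$ by
$$\sigma(\xi,\theta)_\beta=\begin{cases}\mathrm{sgn}(s_\beta(\xi))&\text{if }|s_\beta(\xi)|>\theta,\\0&\text{otherwise.}\end{cases}$$
The *flag* of $\xi$ is the set $F(\xi)=\{\sigma(\xi,\theta):0\le\theta<1\}$. It has at most $d+1$ elements. Outside a set of at most $d$ positions, these elements all agree and are nonzero. Also $F(-\xi)=-F(\xi)$.

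**Lemma 2.2.** *The number $N$ of distinct flags satisfies $N\le(\lambda^2\sqrt n)^d\le n^{3d}$.*

*Proof.* For each cut, name a block containing it. For each piece, record a sign, chosen arbitrarily if the piece is empty. These data determine $s_\beta$ on every unnamed block.

For each named block, record the sign of $s_\beta$, which may be zero. Record also how many distinct values in $\{1\}\cup\{|s_{\beta'}|:\beta'\in[b]\}$ exceed $|s_\beta|$. The flag is now determined, so
$$N\le b^d\,2^{d+1}\,(3(d+1))^d\le(48d^2\sqrt n)^d.$$
Finally, $d\le\lambda/20$ and $\lambda\le n$. □

Given $x,x'\in\{0,1\}^n$ and a map $\pi:[n]\to[b]$, turn a sign vector $\sigma$ into a seed $y(\sigma)$ by
$$y(\sigma)_a=\begin{cases}x_a&\text{if }\sigma_{\pi(a)}=1,\\x'_a&\text{if }\sigma_{\pi(a)}=-1,\\x_a\vee x'_a&\text{if }\sigma_{\pi(a)}=0.\end{cases}$$
Increasing $\theta$ only replaces entries of $\sigma(\xi,\theta)$ by zero. Therefore $Y(F)=\{y(\sigma):\sigma\in F\}$ is a chain for every flag $F$.

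**Lemma 2.3.** *There is a choice of $x,x',\pi$ such that, for every flag $F$ and all $y\in Y(F)$ and $y'\in Y(-F)$,*
$$\big||G(y)|-m/2\big|\le\Delta\qquad\text{and}\qquad\mathrm{dist}(G(y),G(y'))\ge m/4.\tag{2.2}$$

*Proof.* By Hoeffding's inequality, a distance test accepts a uniform string with probability at most $2e^{-2\lambda}\le2^{-\lambda}$. It therefore accepts the output of $G$ with probability at most $2^{1-\lambda}$. Use the centers $0^m$ and $G(y')$, and note that $\Delta\le m/4$. It follows that independent uniform $y,y'$ violate (2.2) with probability at most $2^{2-\lambda}$.

Now choose $x,x',\pi$ independently and uniformly. Fix $\sigma,\sigma'$ in a common flag, and put $y=y(\sigma)$ and $y'=y(-\sigma')$. The pairs $(y_a,y'_a)$ are independent over $a\in[n]$. Unless $\pi(a)$ is one of at most $d$ positions, the pair is $(x_a,x'_a)$ or $(x'_a,x_a)$, and so is uniform on $\{0,1\}^2$.

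The density of this pair relative to uniform thus has the form $1+q(g-1)$, where $q\le d/b\le1/\sqrt n$ and $g\le4$ is a density. Its second moment is at most $1+3/n$. Hence the density of $(y,y')$ has second moment at most $e^3<25$.

By Cauchy–Schwarz, $(y,y')$ violates (2.2) with probability at most $10\cdot2^{-\lambda/2}\le10n^{-10d}$. A union bound over at most $n^{3d}(d+1)^2$ choices of $F,\sigma,\sigma'$ gives a total below 1. □

Fix such $x,x',\pi$ from now on.

### 2.2 Probing the output

Let $r=32\lambda$. A *probe* is a pair $(j,l)$ with $0\le j<K$ and $l\in[r]$. Each probe will be assigned an output index $i(j,l)\in[m]$.

Call the probe *unstable* for a flag $F$ if $G_{i(j,l)}$ is nonconstant on the part of $Y(F)$ in layer $j$, or is nonconstant on the part of $Y(-F)$ in layer $j$.

**Lemma 2.4.** *The indices can be chosen so that, for every flag $F$:*

1. *at most $d-2K$ probes are unstable;*
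2. *for all $y\in Y(F)$, $y'\in Y(-F)$, and $j$, more than $d$ values of $l$ satisfy $G_{i(j,l)}(y)\ne G_{i(j,l)}(y')$.*

*Proof.* Choose the indices independently and uniformly. Along the part of a chain that lies in one layer, $G$ is nondecreasing. By (2.2) its weight varies by at most $2\Delta$, so at most $2\Delta$ output bits change. Each probe is therefore unstable with probability at most $4\Delta/m=4\sqrt{\lambda/m}$, independently of the others.

Put $z=d-2K$. By (2.1), $z\ge0.95d$ and $4Kr\le\lambda^2$. The probability that some flag has at least $z$ unstable probes is at most
$$N\left(\frac{\lambda^{5/2}}{\sqrt m}\right)^{z}\le\lambda^{4.5d}\,n^{(d-z)/2}\,R^{-z/2}\le n^KR^{-d/10}\le n^{-3K}<\frac12.$$
The second inequality uses $\lambda^{4.5}\le R^{3/8}$, and the third uses (2.1).

For part 2, each probe separates $G(y)$ from $G(y')$ with probability at least $1/4$. For fixed $j$, the probability that at most $r/8=4\lambda$ probes do so is at most $e^{-r/32}\le n^{-20d}$. There are at most $n^{3d}(d+1)^2K$ choices of $F,y,y',j$, so part 2 fails with probability below $1/2$. □

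### 2.3 Completing the argument

*Proof of Theorem 2.1.* For a seed $y$, let $\Phi(y)$ be the $K\times r$ matrix with entries
$$\Phi(y)_{j,l}=\mathbf 1[\rho(y)=j]\cdot\chi_{i(j,l)}(y).$$
For a flag $F$, let $V_F$ be the span of $\{\Phi(y):y\in Y(F)\cup Y(-F)\}$.

From each of the two chains, choose one representative in each layer that it meets. Every matrix in the spanning set differs from the matrix of its representative only at unstable probes. So $V_F$ lies in the span of at most $2K$ representatives and at most $d-2K$ unit matrices, and $\dim V_F\le d$. There are finitely many flags, so a generic linear map $L:\mathbb R^{K\times r}\to\mathbb R^d$ is injective on every $V_F$.

Define
$$\Psi(\xi)=\int_0^1\Phi\big(y(\sigma(\xi,\theta))\big)\,d\theta.$$
If every $s_\beta$ moves by at most $\varepsilon$, the integrand changes only on a set of $\theta$ of measure at most $2b\varepsilon$. Thus $\Psi$ is continuous. By the Borsuk–Ulam theorem, $L\Psi(\xi)=L\Psi(-\xi)$ for some $\xi\in\mathbb S$. Both $\Psi(\xi)$ and $\Psi(-\xi)$ lie in $V_F$ for $F=F(\xi)$, so $\Psi(\xi)=\Psi(-\xi)$.

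Choose a layer $j$ that contains $y(\sigma(\xi,\theta))$ for a set of $\theta$ of measure $w>0$. Let $y\in Y(F)$ lie in this layer, and let $w'$ be the corresponding measure for $-\xi$. At each stable probe $(j,l)$,
$$\Psi(\xi)_{j,l}=w\,\chi_{i(j,l)}(y)\ne0.$$
Such a probe exists because $r>d$. Hence $w'>0$, and some $y'\in Y(-F)$ lies in layer $j$. At every stable probe in row $j$ we now have
$$w\,\chi_{i(j,l)}(y)=w'\,\chi_{i(j,l)}(y').$$
So $G(y)$ and $G(y')$ agree at all these probes, and differ at no more than $d-2K$ probes of row $j$. This contradicts part 2 of Lemma 2.4. □

## 3 Constantly many negations do not give linear stretch

In this section we prove Theorem 1.1. Call $G$ *balanced* if every parity of between one and four output bits has bias at most $1/m$.

### 3.1 Preliminaries

**Second moments** Let $G$ be balanced, and let $\mathcal P$ be a family of disjoint subsets of $[m]$, each of size one or two. Every signed sum $\sum_{P\in\mathcal P}\pm\chi_P$ has second moment at most $2m$. Writing $W=\sum_i\chi_i$, we obtain, for every $f:\{0,1\}^n\to\{0,1\}$ and $B>0$,
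$$\sum_{P\in\mathcal P}\big|\mathrm E[f\chi_P]\big|\le\sqrt{2m},\qquad\Pr\big[|W|>B\sqrt m\big]\le2/B^2.\tag{3.1}$$

**Fourier analysis** We follow [23], with characters $\prod_{a\in S}(2x_a-1)$. Let $D_ag(x)=(g(x^{a\to1})-g(x^{a\to0}))/2$. For $g$ with values in $\{0,1\}$ or in $\{-1,1\}$, put
$$\mathrm{Inf}^+_a(g)=\Pr[D_ag>0],\qquad\mathrm{Inf}^-_a(g)=\Pr[D_ag<0],$$
and let $\mathrm{Inf}_a(g)$ be their sum. If $g$ is monotone, Parseval's identity gives $\sum_a\mathrm{Inf}_a(g)^2\le1$.

Write $g_J=\mathrm E[g\mid x_J]$. Resampling the coordinates of $J$ one at a time shows that
$$\mathrm E\,\big|g_J-\mathrm E[g]\big|\le\sum_{a\in J}\mathrm{Inf}_a(g).\tag{3.2}$$

For $\mathbf r\in[0,1]^n$, the noise operator $T_{\mathbf r}$ multiplies $\hat g(S)$ by $\prod_{a\in S}r_a$. It preserves expectations and nonnegativity. We write $T_\kappa$ when every $r_a$ equals $\kappa$. The hypercontractive inequality [23] states that $\|T_\kappa g\|_2\le\|g\|_{1+\kappa^2}$. Harris's inequality [16] states that $\mathrm E[gh]\ge\mathrm E[g]\,\mathrm E[h]$ for monotone $g$ and $h$.

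### 3.2 Harris's inequality with a defect

The next lemma combines the interpolation proof of Harris's inequality with the hypercontractive argument of Kahn, Kalai, and Linial [18] and Friedgut [11]. It places no restriction on the total influence of $u$, or on the total positive influence of $v$.

**Lemma 3.1.** *Let $u,v:\{0,1\}^n\to\{0,1\}$ with $u$ monotone, and put $\iota_a=\mathrm{Inf}^-_a(v)$. Then*
$$\mathrm E[u]\,\mathrm E[v]\le\mathrm E[uv]+\sum_a\iota_a.\tag{3.3}$$
*Moreover, for all $J\subseteq[n]$ and $0<s<1$,*
$$\mathrm E[u_Jv_J]\le\mathrm E[uv]+s\sum_a\iota_a+\Big(\frac1s\sum_{a\notin J}\iota_a^{1+s/2}\Big)^{1/2}+\sum_{a\in J}\mathrm{Inf}^+_a(v).\tag{3.4}$$

*Proof.* Let $Q(\mathbf r)=\langle u,T_{\mathbf r}v\rangle$. At the all-ones vector $Q$ equals $\mathrm E[uv]$, and at the indicator vector of $J$ it equals $\mathrm E[u_Jv_J]$. Its partial derivatives are $\partial_aQ=\langle D_au,T_{\mathbf r}D_av\rangle$. Let $w_a$ be the indicator of $D_av<0$. Since $0\le D_au\le1$,
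$$-\partial_aQ\le\langle D_au,T_{\mathbf r}w_a\rangle\le\iota_a,\qquad\partial_aQ\le\mathrm{Inf}^+_a(v).$$
Lowering every coordinate from 1 to 0 proves (3.3). For (3.4) we move in three stages.

First lower every coordinate to $1-s$. This increases $Q$ by at most $s\sum_a\iota_a$.

Next lower the coordinates outside $J$ together to 0. Put $\kappa=\sqrt{1-s}$. All coordinates are at most $\kappa^2$ during this stage, so
$$\langle D_au,T_{\mathbf r}w_a\rangle\le\|T_\kappa D_au\|_2\,\|T_\kappa w_a\|_2.$$
We also have
$$\sum_a\|T_\kappa D_au\|_2^2=\sum_S|S|(1-s)^{|S|-1}\hat u(S)^2\le\frac1s,\qquad\|T_\kappa w_a\|_2^2\le\iota_a^{2/(2-s)}\le\iota_a^{1+s/2}.$$
By Cauchy–Schwarz, this stage increases $Q$ by at most the square-root term in (3.4).

Finally raise the coordinates in $J$ back to 1. This accounts for the last term. □

### 3.3 Splitting a layer

Let $G$ be balanced and $K$-layered. Fix a layer $j$ and a number $B\ge1$, and define
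$$M=\{\rho=j,\ |W|\le B\sqrt m\},\qquad H=\{\rho>j\}\cup\{\rho=j,\ W>B\sqrt m\}.$$
Both $H$ and $H\cup M$ are upward closed. Each output bit splits $M$ in two, and we put
$$u_i=\mathbf 1_H+\mathbf 1_MG_i,\qquad v_i=\mathbf 1_H+\mathbf 1_M(1-G_i).$$
Then $u_i$ is monotone and $u_iv_i=\mathbf 1_H$.

**Lemma 3.2.** *The functions $v_i$ satisfy:*

1. *$\mathrm{Inf}^+_a(v_i)\le\mathrm{Inf}_a(\mathbf 1_H)+\mathrm{Inf}_a(\mathbf 1_{H\cup M})$ for all $a$ and $i$;*
2. *$\sum_i\mathrm{Inf}^-_a(v_i)\le B\sqrt m$ for all $a$;*
3. *$\sum_a\sum_i\mathrm{Inf}^-_a(v_i)\le B\sqrt{mn}$.*

*Proof.* The function $v_i$ is constant on $H$, constant outside $H\cup M$, and nonincreasing within $M$. This gives part 1.

An upward edge decreases $v_i$ exactly when both its ends lie in $M$ and $G_i$ increases along it. Let $\widetilde W$ equal $W$ on $M$, equal $B\sqrt m$ on $H$, and equal $-B\sqrt m$ elsewhere. This function is monotone. Along an edge within $M$ in direction $a$, exactly $D_a\widetilde W$ outputs change. Hence
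$$\sum_i\mathrm{Inf}^-_a(v_i)\le\mathrm E[D_a\widetilde W].$$
The right side is a degree-one Fourier coefficient of a function bounded by $B\sqrt m$. Part 2 follows, and so does part 3 by Cauchy–Schwarz and Parseval. □

This already gives a quantitative bound for large stretch. Its main step is an approximate form of the inequality for incomparable sets studied by Gladkov [12].

**Theorem 3.3.** *If $G$ is balanced and $K$-layered, then $m<2^{9\cdot2^K}n$. Hence a pseudorandom generator with $m\ge n^{1+\gamma}$ needs $\log\log\log n-O_\gamma(1)$ negations.*

*Proof.* We may assume $m\ge n$. Take $B=(m/n)^{1/6}$, and put $\varepsilon=B^{-2}$ and $p_j=\Pr[\rho\ge j]$.

By (3.1), $\mathrm E[u_i]+\mathrm E[v_i]\ge p_j-2\varepsilon$. Also by (3.1), the average over $i$ of $|\mathrm E[u_i]-\mathrm E[v_i]|=|\mathrm E[\mathbf 1_M\chi_i]|$ is at most $\sqrt{2/m}\le2\varepsilon$. So the average of $\mathrm E[u_i]\,\mathrm E[v_i]$ is at least $p_j^2/4-2\varepsilon$.

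On the other hand, $\Pr[H]\le p_{j+1}+2\varepsilon$, and the average of $\sum_a\mathrm{Inf}^-_a(v_i)$ is at most $B\sqrt{n/m}=\varepsilon$. Averaging (3.3) gives
$$p_{j+1}\ge p_j^2/4-5\varepsilon.$$
If $5\varepsilon\le8^{1-2^K}$, induction from $p_0=1$ gives $p_j\ge8^{1-2^j}$ for all $j\le K$. But $p_K=0$. Therefore $(m/n)^{1/3}=1/\varepsilon<8^{2^K}$. □

### 3.4 Juntas on the top layer

Suppose that Theorem 1.1 fails for some $t$ and some $\gamma$, which we may take to be at most 1. After discarding outputs, we have balanced $K$-layered functions with $K=2^t$ and $m=\lceil(1+\gamma)n\rceil\le2n$ for infinitely many $n$.

Pass to a subsequence along which every $\Pr[\rho\ge j]$ converges. Let $j$ be the largest index with a positive limit, and call that limit $\mu$. Put $f=\mathbf 1[\rho\ge j]$. Then
$$\mathrm E[f]=\mu+o(1),\qquad\Pr[\rho>j]=o(1).$$

Call $\psi:\{0,1\}^n\to\{-1,1\}$ a *light $k$-junta* if it depends on at most $k$ coordinates, each of influence at most $n^{-1/8}$ on $f$. For fixed $k$, (3.2) shows that every such $\psi$ satisfies
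$$\mathrm E[f\psi]=\mu\,\mathrm E[\psi]+o(1).\tag{3.5}$$

Fei and Ferreira Pinto [9] proved a Poincaré inequality on upward-closed sets. We need a junta approximation on such a set.

**Lemma 3.4.** *For every $0<\delta<1$ there is a $k\ge1$ such that the following holds for large $n$ in the subsequence. For all but $\delta m$ indices $i$, there is a monotone light $k$-junta $\psi_i$ with $\Pr[f=1\text{ and }\chi_i\ne\psi_i]\le\delta$.*

*Proof.* Choose constants
$$\eta=\delta\mu/10,\qquad B=\sqrt{2/\eta},\qquad I=2B/\delta,\qquad s=\eta/I.$$
Then choose $0<\tau<1$ with $I\tau^{s/2}/s\le\eta^2$, and put $k=\lceil I/\tau\rceil$. Use the construction of Section 3.3 with these $j$ and $B$, and let
$$J_i=\{a:\mathrm{Inf}^-_a(v_i)\ge\tau\}.$$

Discard every $i$ with $\sum_a\mathrm{Inf}^-_a(v_i)>I$. By part 3 of Lemma 3.2, there are at most $\delta m/2$ such indices. All other indices have $|J_i|\le k$.

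Call a coordinate *heavy* if its influence on one of the monotone functions $f$, $\mathbf 1_H$, $\mathbf 1_{H\cup M}$ exceeds $n^{-1/8}$. There are at most $3n^{1/4}$ heavy coordinates. By part 2 of Lemma 3.2, each belongs to at most $B\sqrt m/\tau$ of the sets $J_i$. Discard the $O(n^{3/4})$ indices whose set contains a heavy coordinate.

Fix a remaining $i$, and write $u,v,J$ for $u_i,v_i,J_i$. By (3.1), $\mathrm E[uv]=\Pr[H]\le\eta+o(1)$. By part 1 of Lemma 3.2, $\sum_{a\in J}\mathrm{Inf}^+_a(v)\le2kn^{-1/8}$. So (3.4) gives
$$\mathrm E[u_Jv_J]\le3\eta+o(1).$$
The function $|u+v-f|$ is the indicator of $\{f=1\}\setminus M$, a set of measure at most $\eta+o(1)$. Applying (3.2) to $f$, we get
$$\mathrm E\,|u_J+v_J-\mu|\le\eta+o(1).$$

Let $\psi_i=1$ if $u_J>\mu/2$, and $\psi_i=-1$ otherwise. This is a light $k$-junta, and it is monotone because $u$ is.

Given $x_J$, the probability that $x\in M$ and $\chi_i\ne\psi_i$ is at most $v_J$ in the first case, and at most $u_J$ in the second. In the second case we also have $\mu/2\le v_J+|u_J+v_J-\mu|$. So in both cases the probability is at most
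$$\frac2\mu\big(u_Jv_J+|u_J+v_J-\mu|\big).$$
Taking expectations and adding the measure of $\{f=1\}\setminus M$ bounds the total error by $9\eta/\mu+o(1)\le\delta$. □

### 3.5 Finding correlated outputs

*Proof of Theorem 1.1.* Apply Lemma 3.4 with $\delta_1=\mu\gamma/100$ to obtain $k_1$-juntas $\psi_i$. Put $\beta=1/(2k_1)$. Apply the lemma again with $\delta_2=\min\{\delta_1,\mu\beta^2/100\}$ to obtain juntas $\phi_i$.

Call $i$ *good* if both juntas exist and $|\mathrm E[f\chi_i]|\le\delta_2$. By (3.1), the number of good indices is at least
$$m-2\delta_1m-o(n)\ge(1+\gamma/2)n.$$

Let $i$ be good. Then $|\mathrm E[f\phi_i]|\le3\delta_2$ and $\mathrm E[f\psi_i\phi_i]\ge\mathrm E[f]-4\delta_1$. By (3.5), for large $n$,
$$|\mathrm E[\phi_i]|\le\beta^2/25,\qquad\mathrm E[\psi_i\phi_i]\ge0.9.$$
Let $J$ be the set of variables of $\psi_i$. By (3.2),
$$\frac12\le\mathrm{Cov}(\psi_i,\phi_i)\le\mathrm E\,\big|(\phi_i)_J-\mathrm E[\phi_i]\big|\le\sum_{a\in J}\mathrm{Inf}_a(\phi_i).$$
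So some coordinate $a(i)$ satisfies $\hat\phi_i(\{a(i)\})=\mathrm{Inf}_{a(i)}(\phi_i)\ge\beta$.

There are only $n$ coordinates. We can therefore form at least $\gamma n/4$ disjoint pairs $\{i,i'\}$ of good indices with $a(i)=a(i')$. For such a pair with common coordinate $a$, apply Harris's inequality conditionally on $x_a$:
$$\mathrm E[\phi_i\phi_{i'}]\ge\mathrm E[\phi_i]\,\mathrm E[\phi_{i'}]+\hat\phi_i(\{a\})\,\hat\phi_{i'}(\{a\})\ge0.9\beta^2.$$
By (3.5) again,
$$\mathrm E[f\chi_i\chi_{i'}]\ge0.9\mu\beta^2-4\delta_2-o(1)\ge\mu\beta^2/2.$$
The sum over all pairs is $\Omega(n)$, which contradicts (3.1). □

## 4 Generators with few negations from slice functions

The upper bound is a statement about sampling and needs no hardness assumption.

**Theorem 4.1.** *There is a constant $c_0$ with the following property. Let $S:\{0,1\}^k\to\{0,1\}^m$ have a circuit of size $s$, and let $1\le\lambda\le k$ be an integer, where $k\ge2$. In polynomial time one can construct a circuit of size $O(s+m)+\mathrm{poly}(k)$, with at most $k^{c_0}$ inputs and $\log\lambda+O(1)$ NOT gates, whose output distribution is within statistical distance $2^{-\lambda}$ of that of $S$.*

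### 4.1 Idea

By De Morgan's laws, $S(u)$ can be computed without negations from the pair $(u,\bar u)$. It is therefore enough to produce this pair for a nearly uniform $u$.

A slice function produces it with probability about $1/\sqrt k$, and otherwise outputs all zeros or all ones. A monotone majority tree raises the success probability to a constant. Negations are then needed only to select one success from $O(\lambda)$ attempts.

### 4.2 Construction

For $\varphi:\{0,1\}^{2N}\to\{0,1\}^{2k}$, define
$$\mathsf{slice}(\varphi)(z)=\begin{cases}1^{2k}&\text{if }|z|>N,\\\varphi(z)&\text{if }|z|=N,\\0^{2k}&\text{if }|z|<N.\end{cases}$$
Berkowitz [3] showed that a circuit for $\varphi$ can be converted efficiently into a monotone circuit for $\mathsf{slice}(\varphi)$. The reason is that, on the slice, $\neg z_a$ holds exactly when at least $N$ of the other bits are 1.

A *token* is a string in $\{0,1\}^{2k}$ that is *low* ($0^{2k}$), *high* ($1^{2k}$), or *live* (of the form $(u,\bar u)$). A random token is a *$(\delta,\mathcal D)$-token* if:

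- it is live with probability $\delta$;
- low and high are equally likely;
- conditioned on being live, its $u$ has distribution $\mathcal D$.

**Lemma 4.2.** *There is a uniform family of $\mathrm{poly}(k)$-size monotone circuits whose output on a uniform input is a $(\delta,\mathcal D)$-token, where $\delta\ge1/10$ and $\mathcal D$ is within $2^{-k-1}$ of uniform.*

*Proof.* Let $N=2k+1$. For $z$ on the middle slice of $\{0,1\}^{2N}$, let $u$ be its lexicographic position in that slice modulo $2^k$, and put $\varphi(z)=(u,\bar u)$. The distribution $\mathcal D$ of $u$ is within $2^k/\binom{2N}N\le2^{-k-1}$ of uniform. Thus $\mathsf{slice}(\varphi)$ outputs a $(\delta_0,\mathcal D)$-token with $\delta_0=\Theta(1/\sqrt k)$.

Given three independent $(\delta,\mathcal D)$-tokens, apply $\mathsf{slice}(\varphi')$ to their concatenation, where $\varphi'$ returns the first live token. The concatenation lies on its middle slice exactly when all three tokens are live or there is one of each kind. Which token is returned depends only on their kinds. So the output is a $(\delta',\mathcal D)$-token with
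$$\delta'=\delta^3+\tfrac32\,\delta(1-\delta)^2.$$
If $\delta<1/10$ then $\delta'\ge1.2\,\delta$. Iterate until the probability first reaches $1/10$. This takes $O(\log k)$ rounds, so the resulting ternary tree has polynomial size. □

*Proof of Theorem 4.1.* Generate $L=7(\lambda+1)$ independent tokens by Lemma 4.2. The probability that none is live is at most $0.9^L\le2^{-\lambda-1}$.

A token is live exactly when its bits in positions 1 and $k+1$ differ. Fischer's inverter [10] computes the complements of these $2L$ bits in polynomial size with $\lceil\log(2L+1)\rceil$ NOT gates. With no further negations we can then compute the indicator $e_i$ that token $i$ is the first live one.

Take the bitwise OR, over $i$, of token $i$ masked by $e_i$. Conditioned on some token being live, the result is $(u,\bar u)$ with $u\sim\mathcal D$. Feed it to the De Morgan form of $S$. The total statistical error is at most $2^{-\lambda-1}+2^{-k-1}\le2^{-\lambda}$. □

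We can now give the formal version of Theorem 1.3.

**Corollary 4.3.** *Let $m(n)>n$ be a polynomial.*

1. *Suppose that one-way functions exist, and let $g(n)\to\infty$ be polynomial-time computable. Then there is a pseudorandom generator with output length $m(n)$ and at most $\log\log n+g(n)$ NOT gates for large $n$.*
2. *Suppose that subexponentially hard one-way functions exist. Then there is an $\alpha>0$ such that, for every polynomial-time computable integer $1\le\lambda\le n^\alpha$, some generator with output length $m(n)$ and $\log\lambda+O(1)$ NOT gates has advantage at most $2^{-\lambda}$ against polynomial-size tests, for large $n$.*

*Proof.* Let $k=\lfloor n^{1/c_0}\rfloor$. By [17] there is a generator $S$ from $k$ bits to $m(n)$ bits. Apply Theorem 4.1 to $S$, ignoring unused seed bits.

For part 1 take $\lambda=\min\{k,\lceil2^{g(n)/2}\log n\rceil\}$. Then $2^{-\lambda}$ is negligible, and the number of negations is at most $\log\log n+g(n)/2+O(1)$.

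For part 2, $S$ can be taken to have advantage $2^{-k^{\Omega(1)}}$. This is at most $2^{-\lambda-1}$ when $\alpha$ is small enough. Apply the theorem with $\lambda+1$. □

## 5 Discussion and future work

Two gaps remain. The first is sublinear stretch. Theorem 1.1 needs a linear number of surplus outputs in order to find pairs that share an influential variable. We do not know whether a generator from $n$ bits to $n+1$ bits can have a single negation.

The second is the additive $\log\log n$ between Theorems 1.2 and 4.1. It matters most when the advantage is merely negligible, where our bounds at polynomial stretch are $\log\log\log n-O(1)$ and $\log\log n+\omega(1)$. The loss comes from the $n^{O(d)}$ flags of Section 2.1.

The following combinatorial question isolates the difficulty. Suppose that a function on $\{0,1\}^n$, with arbitrary range, changes value at most $K$ times along every increasing chain. Must it take some value with probability at least $2^{-\mathrm{poly}(K)}$, independently of $n$?
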